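# Distributed Non-Convex Optimization with Optimal Speedup under Uneven Client Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning are reachable only some of the time, and some are reachable much less often than others. Yan et al. assumed that each of $N$ clients is available once in every $E$ iterations, and proved the rate $O(E^{1/2}/(N^{1/4}T^{1/2}))$ for smooth non-convex objectives with bounded gradients. Later work obtained linear speedup and, for client-specific windows $E_i$, replaced the largest window by the mean window. We show that the mean window is not the right quantity. Suppose that $n_j$ clients have $E_i\in(2^{j-1},2^j]$ and that at most $K$ clients participate per iteration. Then the leading term of the minimax rate is

$$
\Theta\left(\sqrt{\frac{L\Delta\sigma^2E_{\rm var}}{NT}}\right),\qquad
E_{\rm var}=\Bigg(\sum_j\bigg(\frac{n_j^2}{N^2}\,2^j\Big\lceil \frac{n_j}K\Big\rceil\bigg)^{2/3}\Bigg)^{3/2}.
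$$

This holds for all windows and all $K$, with universal constants and no logarithmic gap. The upper bound is attained by a new algorithm, Federated Tiered Extrapolation (FedTiEx), without bounded gradients. The lower bound covers all randomized algorithms. For $K=N$, we also determine the lower-order terms among algorithms that send one model to each dyadic class of clients per iteration.

## 1 Introduction

In federated learning (FL), a server trains a model with the help of clients that keep their data locally [2]. Mobile clients contribute only when their battery, network and workload permit. Since local data distributions differ, the server cannot ignore the clients that it rarely sees, but waiting for them wastes the work of the others.

Yan et al. [1] modeled this by requiring every client to be available once in any $E$ successive iterations. Their algorithm, FedLaAvg, selects the $K$ available clients that have been absent longest and averages the latest gradients of all clients. For a fixed ratio $K/N$, their main theorem gives the rate $O(E^{1/2}/(N^{1/4}T^{1/2}))$. They asked whether it is tight.

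To describe later progress, give client $i$ its own window $E_i$, let $\bar E$ and $E_{\max}$ be the mean and largest windows, and let all available clients participate. Write $L$ for the smoothness, $\Delta$ for the initial gap and $\sigma^2$ for the gradient variance.

One line of work **sharpened the analysis of stored gradients**. MIFA [3] has a leading term of order $\sqrt{\bar E/(NT)}$, assuming Lipschitz Hessians, bounded noise and bounded dissimilarity. DuDe-ASGD [4] and FedSUM [5] avoid these assumptions. Their bounds involve the staleness of the worst client, which gives $\sqrt{L\Delta\sigma^2E_{\max}/(NT)}$ here.

A second line **treated the clients as workers of different speeds**. In our notation, Malenia SGD [6, 7] attains

$$
O\left(\sqrt{\frac{L\Delta\sigma^2\bar E}{NT}}+\frac{L\Delta E_{\max}}{T}\right),\tag{1}
$$

and Ringleader ASGD [8] is an asynchronous counterpart. The accompanying lower bounds do not settle our problem. The one in [3] fixes only the mean window. Those in [6, 7] require only the global objective to be smooth, whereas [1] assumes that every local objective is smooth.

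In this work, we determine the optimal leading term for every choice of windows. Our contributions are as follows.

- We propose FedTiEx, whose rate depends on two effective windows, $E_{\rm var}$ and $E_{\rm stale}$. For $K=N$, its guarantee is never worse in order than (1), and can be better by a polynomial factor in $N$.
- We prove a matching lower bound on the leading term for all randomized algorithms, all windows and all $K$. The hard instance uses all time scales at once, which is what removes logarithmic gaps.
- For $K=N$, we match the entire upper bound among algorithms that send one model per class of clients. With exact gradients, we show that deterministic gradient methods can be slower by a factor of order $\sqrt{\log N}$.
- We extend the optimal leading term to rounds with several local iterations.

Several ingredients come from earlier work. Clients are grouped by speed in [13], extrapolation at several rates is classical in numerical integration [14], and gradients are sampled at random points of the trajectory in [15]. Our Lemma 2 is an almost-orthogonality argument of the kind used in harmonic analysis [16]. The lower bound uses the chain functions and random rotations of Carmon et al. [9] and the Bernoulli oracle of Arjevani et al. [10]. Peng et al. [11] recently proved a tight lower bound for individually smooth finite sums with one total query budget. Here the groups of clients have separate and very unequal budgets.

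## 2 Problem Formulation

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi)$, starting from $x^0=0$.

In iteration $t$, the server observes the set $\mathcal C^t$ of available clients and selects at most $K\le N$ of them. It sends each selected client a point and receives one stochastic gradient at that point. After $T$ iterations it outputs $\hat x$, and its error is $\mathbb E\|\nabla f(\hat x)\|^2$.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** Each gradient uses a fresh independent sample. For all $i$ and $x$, we have $\mathbb E_{\mathcal D_i}\nabla F(x;\xi)=\nabla f_i(x)$ and $\mathbb E_{\mathcal D_i}\|\nabla F(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 3 (Availability).** Client $i$ belongs to at least one of any $E_i$ successive sets $\mathcal C^t$. The server knows the integers $E_i$. Subject to this, $\mathcal C^t$ may depend arbitrarily on the past.

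The availability model of [1] is the case $E_1=\dots=E_N$. We do not use their bounded gradient assumption, or any bound on data heterogeneity.

For $j\ge0$, *tier* $j$ consists of the clients with $2^{j-1}<E_i\le2^j$. Let $n_j$ be its size and $p_j=n_j/N$. Sums over tiers run over the $J$ non-empty ones. The quantity

$$
\tau_j=2^j\lceil n_j/K\rceil
$$

is the time that suffices to hear from all of tier $j$ when no other tier competes for selection. Define

$$
E_{\rm var}=\Big(\sum_j(p_j^2\tau_j)^{2/3}\Big)^{3/2},\qquad
E_{\rm stale}=\Big(\sum_j(p_j\tau_j)^2\Big)^{1/2},\qquad
E_{\rm mean}=\sum_jp_j\tau_j .
$$

Monotonicity of $\ell_q$ quasi-norms and Jensen's inequality give

$$
\max_jp_j^2\tau_j\le E_{\rm var}\le\Big(\sum_jp_j\sqrt{\tau_j}\Big)^2\le E_{\rm mean},\qquad E_{\rm stale}\le E_{\rm mean}.\tag{2}
$$

If $K=N$, then $\bar E\le E_{\rm mean}\le2\bar E$. We set $\kappa=1$ if $K=N$ and $\kappa=J$ otherwise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

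## 3 Algorithm Design

### 3.1 A Barrier for Deterministic Aggregation

**Example 1.** Let $K=N$.

(a) If $E_i=\lceil N/i\rceil$, then $p_j\tau_j\lesssim1$ for all tiers, and $p_j\tau_j\asymp1$ for $\Theta(\log N)$ of them. Hence $\bar E\asymp\log N$ and $E_{\rm stale}\asymp\sqrt{\log N}$.

(b) If $E_i=\lceil(N/i)^2\rceil$, the same statements hold for $p_j^2\tau_j$. The four quantities in the first chain of (2) then have orders $1$, $\log^{3/2}N$, $\log^2N$ and $N$. In particular, the leading term of (1) has no speedup in $N$.

We first show that no deterministic gradient method can improve on the mean window. The construction adapts a one-dimensional argument of Chewi et al. [12].

**Theorem 1.** *Let $K=N$, $\sigma=0$ and $T\ge E_{\max}$, and let client $i$ be available at the multiples of $E_i$. For every deterministic algorithm, some instance with $d=1$ satisfies $|f'(\hat x)|^2=L\Delta\bar E/(8T)$.*

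*Proof of Theorem 1.* Put $\epsilon^2=L\Delta\bar E/(8T)$ and $\ell=\Delta/\epsilon$. Run the algorithm, answering every query with $-\epsilon$. Let $X_i$ consist of the points sent to client $i$ together with the output, so that $|X_i|\le2T/E_i$.

Set $d_i(x)=\operatorname{dist}(x,X_i+\ell\mathbb Z)$. A gap of length $a$ contributes $a^2/4$ to the integral of $d_i$. By Cauchy–Schwarz,

$$
\frac LN\sum_i\int_0^\ell d_i\ge\frac LN\sum_i\frac{\ell^2}{4|X_i|}\ge\frac{L\ell^2\bar E}{8T}=\epsilon\ell .
$$

We can therefore choose $\theta\in(0,1]$ so that $f_i'=-\epsilon+\theta Ld_i$ makes $f$ periodic with period $\ell$. Each $f_i$ is $L$-smooth and agrees with the answers given. Periodicity and $f'\ge-\epsilon$ imply $f(0)-\inf f\le\epsilon\ell=\Delta$. Finally, $f'(\hat x)=-\epsilon$. ∎

### 3.2 Federated Tiered Extrapolation

In this instance the staleness errors of all clients have the same sign, so they add up. Our design principle is to **make the errors of different tiers nearly orthogonal as functions of time**, so that only their squares add up.

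Tier $j$ works in blocks of $w_j$ iterations. During a block, it evaluates gradients at one random iterate from its previous block. This gives an unbiased estimate of the tier's average gradient over that previous block. The server then extrapolates linearly from the two latest estimates, which removes the slowly varying part of the error. Smoothness limits the rapidly varying part. What remains is concentrated at the time scale $w_j$.

Let $W$ be the largest power of two with $W\le T/3$. We use $3W$ iterations, numbered $1-2W,\dots,W$, and set $x^t=x^0$ for $t\le0$. Each $w_j$ is a power of two satisfying

$$
12\kappa\tau_j\le w_j\le W.\tag{3}
$$

Block $n$ of tier $j$ is $I_{j,n}=\{(n-1)w_j+1,\dots,nw_j\}$. Put $m_j=\lfloor w_j/(12\tau_j)\rfloor$.

**Client selection.** If $K=N$, select every available client. Otherwise, split tier $j$ into $\lceil n_j/K\rceil$ batches of at most $K$ clients, arranged in a cycle, and split its blocks into *frames* of $2^{j+2}$ iterations. Then proceed as follows.

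- At the start of a frame, all clients of the tier's current batch become pending.
- In each iteration, select as many available pending clients as the budget $K$ allows, giving priority to larger $j$. A selected client stops being pending.
- If the whole batch was selected during the frame, move to the next batch. Otherwise, repeat the same batch.

**Algorithm 1: Federated Tiered Extrapolation**

1. **Input:** block lengths $w_j$ and learning rate $\gamma$.
2. In every iteration, select clients by the rule above.
3. At the start of block $I_{j,n+1}$, for $n\ge-2$, draw $s$ uniformly from $I_{j,n}$. Throughout that block, send $x^{s-1}$ to the selected clients of tier $j$.
4. At the end of that block, set
$$G_{j,n}=\frac1N\sum_{i\in\text{tier }j}\big(\text{mean of the first $m_j$ gradients returned by $i$ in the block}\big).$$
5. In iteration $t\ge1$, update
$$g^t=\sum_j\big(3G_{j,\lceil t/w_j\rceil-2}-2G_{j,\lceil t/w_j\rceil-3}\big),\qquad x^t=x^{t-1}-\gamma g^t.$$
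6. **Output** $\hat x$ drawn uniformly from $x^0,\dots,x^{W-1}$.

Each participation costs one download and one upload, as in FedLaAvg. The clients keep no state.

## 4 Convergence Analysis

### 4.1 Convergence on Non-Convex Functions

The first lemma shows that line 4 is well defined.

**Lemma 1.** *Under Assumption 3 and (3), every client of tier $j$ is selected at least $m_j$ times in each block of that tier.*

*Proof of Lemma 1.* See Appendix A.1. ∎

For a nonnegative vector $w$ indexed by the tiers, define

$$
\Lambda(w)=\Big(\sum_{j,k}p_jp_k\min\{w_j,w_k\}^2\Big)^{1/2}.
$$

**Theorem 2.** *Under Assumptions 1–3 and (3), FedTiEx with $\gamma=1/(50L\Lambda(w))$ satisfies*

$$
\frac1W\sum_{t=1}^W\mathbb E\|\nabla f(x^{t-1})\|^2\le
\underbrace{\frac{600L\Delta\Lambda(w)}T}_{\text{staleness}}+
\underbrace{\frac{624\sigma^2}N\sum_j\frac{p_j\tau_j}{w_j}}_{\text{variance}}.
$$

*Proof Sketch of Theorem 2.* We split $g^t-\nabla f(x^{t-1})$ into sampling errors and extrapolation errors. The former are martingale differences. The latter are nearly orthogonal across block lengths, on every trajectory. Apart from the gradient noise, both are absorbed by the negative term in the descent inequality. The full proof is in Appendix A.2. ∎

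Optimizing the block lengths gives our rate.

**Corollary 1.** *If $T\ge72\kappa\max_j\tau_j$, there are block lengths for which*

$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim
\sqrt{\frac{L\Delta\sigma^2E_{\rm var}}{NT}}+\frac{\sigma^2E_{\rm mean}}{NT}+\frac{\kappa L\Delta E_{\rm stale}}T.\tag{4}
$$

*Proof of Corollary 1.* See Appendix A.3. ∎

Since $\|\nabla f(x^0)\|^2\le2L\Delta$, the server can also attain the minimum of (4) and $2L\Delta$. For $K=N$, the inequality $\min\{a,b\}\le\sqrt{ab}$ and (2) show that this minimum is at most a constant times (1). In Example 1(b), the leading term improves on (1) by a factor of order $\sqrt N/\log^{3/4}N$.

With equal windows, the rate becomes $O\big(\sqrt{L\Delta\sigma^2E/(KT)}+L\Delta EN/(KT)\big)$. The exponent $1/4$ in [1] is therefore not tight, as already follows from [4, 5].

When $K=N$, the leading term is also attainable in the exact protocol of [1], where every participant receives the current global model.

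**Corollary 2.** *For $K=N$ and $T$ as in Corollary 1, a variant of FedTiEx that sends $x^{t-1}$ to all participants of iteration $t$ satisfies (4) with $E_{\rm mean}$ in place of $E_{\rm stale}$.*

*Proof of Corollary 2.* See Appendix A.4. ∎

### 4.2 Matching Lower Bounds

Call an algorithm *tiered* if, in each iteration, all selected clients of the same tier receive the same point. FedTiEx is tiered. So is every algorithm that broadcasts one model per iteration, including FedLaAvg.

**Theorem 3.** *Fix $N$, $K$, the windows $E_i$, $L,\Delta>0$, $\sigma\ge0$ and $T\ge\max_j\tau_j$. Let tier $j$ be available exactly at the multiples of $\lceil2^{j-1}\rceil$, which satisfies Assumption 3. The following hold in sufficiently large dimension.*

*(a) For every randomized algorithm, some instance satisfying Assumptions 1 and 2 has*

$$
\mathbb E\|\nabla f(\hat x)\|^2\gtrsim\min\left\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2E_{\rm var}}{NT}}+\frac{\sigma^2E_{\rm mean}}{NT}\right\}.
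$$

*(b) If $K=N$, then for every randomized tiered algorithm, some such instance with exact gradients has*

$$
\mathbb E\|\nabla f(\hat x)\|^2\gtrsim L\Delta E_{\rm stale}/T.
$$

*Proof Sketch of Theorem 3.* The hard function forces the algorithm through $M$ positions on a line. Tier $j$ holds one hidden direction, called a *key*, for each run of $r_j$ positions. A key contributes a gradient of size about $b_j$, where $\sum_jb_j^2=1$, and smoothness permits $r_j\approx b_j/p_j$. Passing a position requires keys of total weight $\sum b_j^2>1/4$. An informative query exposes at most four keys, so $k_j$ such queries to each tier $j$ open only $O(\sum_jb_j^3k_j/p_j)$ positions. Optimizing over $b$ produces the exponents in $E_{\rm var}$ and $E_{\rm stale}$. The full proof is in Appendix B. ∎

For $\sigma>0$ and all large $T$, the minimax error is therefore $\Theta\big(\sqrt{L\Delta\sigma^2E_{\rm var}/(NT)}\big)$. For $K=N$ and tiered algorithms, the minimum of $L\Delta$ and (4) is the minimax error, up to universal constants, for every $T\ge144E_{\max}$.

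## 5 Extension to Rounds with Local Iterations

Now let $t$ index $R$ communication rounds, and measure the windows in rounds. A selected client may compute $C$ stochastic gradients per round, on fresh samples and at adaptively chosen points. This covers local SGD and the round-based form of FedLaAvg.

**Theorem 4.** *If $R\ge72\kappa\max_j\tau_j$, FedTiEx with local minibatches attains*

$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2E_{\rm var}}{NCR}}+\frac{\sigma^2E_{\rm mean}}{NCR}+\frac{\kappa L\Delta E_{\rm stale}}R.
$$

*Every randomized algorithm has worst-case error at least a universal constant times the minimum of $L\Delta$ and the sum of the first two terms.*

*Proof of Theorem 4.* Averaging $C$ gradients at the received point replaces $\sigma^2$ by $\sigma^2/C$ in Corollary 1. The proof of Theorem 3(a) uses the protocol only through the query counts (9), and allows all queries to be sequential and adaptive. Those counts now hold with $T=CR$. ∎

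## 6 Conclusion

We have determined, up to universal constants, the leading term of the minimax rate for smooth non-convex FL with arbitrary availability windows and selection budget. It is governed by $E_{\rm var}$, which can be far below the mean window.

The last term of (4) is proved optimal only for $K=N$ and tiered algorithms. For $K<N$ it is not optimal in general, as SCAFFOLD-M [17] shows when all clients are always available. Our rates are worst-case over the availability sequences with the given windows, and our tuning uses $L$, $\Delta$, $\sigma$ and the windows.

## References

[1] Y. Yan, C. Niu, Y. Ding, Z. Zheng, F. Wu, G. Chen, S. Tang, Z. Wu. Distributed non-convex optimization with sublinear speedup under intermittent client availability. arXiv:2002.07399, 2020.

[2] H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

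[3] X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.

[4] X. Wang, Y. Sun, H.-T. Wai, J. Zhang. Dual-delayed asynchronous SGD for arbitrarily heterogeneous data. arXiv:2405.16966, 2024.

[5] R. You, S. Pu. FedSUM family: Efficient federated learning methods under arbitrary client participation. arXiv:2512.18275, 2025.

[6] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

[7] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.

[8] A. Maranjyan, P. Richtárik. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. 2026. See also arXiv:2601.02523, Chapter 3.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

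[10] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[11] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[12] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.

[13] Z. Chai et al. TiFL: A tier-based federated learning system. HPDC, 2020.

[14] C. W. Gear, D. R. Wells. Multirate linear multistep methods. BIT, 1984.

[15] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[16] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[17] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR, 2024.

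## A Detailed Proof of the Convergence of FedTiEx

### A.1 Proof of Lemma 1

If $K=N$, a client of tier $j$ is selected at least $w_j/2^j\ge m_j$ times per block.

Let $K<N$. Call a frame of tier $j$ *bad* if some client of its batch is not selected in it. That client was available and pending in at least four iterations of the frame. In each of them, $K$ clients from tiers $k\ge j$ were selected. At most $K$ selections in the frame belong to tier $j$, so at least $3K$ belong to tiers $k>j$.

A block contains $\nu=w_j/2^{j+2}\ge J$ frames. By dyadic alignment, it meets $\max\{1,\nu2^{j-k}\}$ frames of tier $k>j$. These tiers therefore receive at most $K(J+\nu)\le2K\nu$ selections during the block, and at most $2\nu/3$ frames are bad.

The remaining frames, at least $w_j/(12\cdot2^j)$ in number, complete consecutive batches of the cycle. Each batch is thus completed at least $\lfloor w_j/(12\tau_j)\rfloor$ times. ∎

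### A.2 Proof of Theorem 2

For a sequence of vectors $e$, write $|e|^2=\sum_{t=1}^W\|e_t\|^2$. We consider sequences $(y_t)_{t\le W}$ that are constant for $t\le1$, and write $|\dot y|^2=\sum_{t=1}^{W-1}\|y_{t+1}-y_t\|^2$.

For a power of two $w\le W$, let $\bar y_n$ be the mean of $y$ over $\{(n-1)w+1,\dots,nw\}$. For $t$ in this block, define

$$
(\Pi_wy)_t=\bar y_n,\qquad(\mathcal E_wy)_t=3\bar y_{n-2}-2\bar y_{n-3}-y_t .
$$

The distance $\|y_t-\bar y_n\|$ is at most the sum of the increment norms within the block. Cauchy–Schwarz gives

$$
|y-\Pi_wy|\le w|\dot y|.\tag{5}
$$

**Lemma 2.** *For any such sequences $y^{(w)}$, indexed by $w\in\{1,2,4,\dots,W\}$,*

$$
\Big|\sum_w\mathcal E_wy^{(w)}\Big|^2\le23^2\sum_ww^2|\dot y^{(w)}|^2 .
$$

*Proof of Lemma 2.* Fix $w$, and write $y=y^{(w)}$, $e=\mathcal E_wy$ and $a_w=w|\dot y|$. Below, $u\le W$ is a power of two.

The sequence $e+y$ is constant on blocks of length $w$. For $u\le w$, (5) therefore gives

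$$
|e-\Pi_ue|=|y-\Pi_uy|\le(u/w)\,a_w.\tag{6}
$$

Next put $d_n=\bar y_n-\bar y_{n-1}$ and $c_n=d_n+2d_{n-1}$. Both vanish for $n\le0$. By Jensen's inequality and Cauchy–Schwarz,

$$
w\sum_n\|d_n\|^2\le\sum_{t=1}^W\|y_t-y_{t-w}\|^2\le a_w^2,
\qquad\text{so}\qquad w\sum_n\|c_n\|^2\le9a_w^2.
$$

The mean of $e$ on block $n$ is $3\bar y_{n-2}-2\bar y_{n-3}-\bar y_n=c_{n-1}-c_n$. These means telescope. For $u=kw\ge w$, we obtain

$$
|\Pi_ue|^2=\frac u{k^2}\sum_m\|c_{(m-1)k}-c_{mk}\|^2\le36\,(w/u)\,a_w^2.\tag{7}
$$

Let $\Gamma_u=\Pi_u-\Pi_{2u}$ for $u<W$, and $\Gamma_W=\Pi_W$. These are mutually orthogonal projections that sum to the identity. By (6) and (7),

$$
|\Gamma_ue|\le\vartheta_{\log_2(u/w)}\,a_w,\qquad
\vartheta_l=\begin{cases}6\cdot2^{-l/2},&l\ge0,\\2^{l+1},&l<0.\end{cases}
$$

Since $\sum_l\vartheta_l<23$, Young's convolution inequality yields

$$
\Big|\sum_w\mathcal E_wy^{(w)}\Big|^2\le\sum_u\Big(\sum_w\vartheta_{\log_2(u/w)}a_w\Big)^2\le23^2\sum_wa_w^2.\qquad∎
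$$

*Main Proof of Theorem 2.* Write $\Lambda=\Lambda(w)$ and

$$
y_{j,t}=\frac1N\sum_{i\in\text{tier }j}\nabla f_i(x^{t-1}).
$$

Then $\sum_jy_{j,t}=\nabla f(x^{t-1})$, and smoothness gives $|\dot y_j|\le p_jL\gamma|g|$. Let $\bar y_{j,n}$ be the mean of $y_j$ on $I_{j,n}$, and let $\zeta_{j,n}=G_{j,n}-\bar y_{j,n}$. We have

$$
g^t-\nabla f(x^{t-1})=
\underbrace{\sum_j(\mathcal E_{w_j}y_j)_t}_{e_t}+
\underbrace{\sum_j\big(3\zeta_{j,\lceil t/w_j\rceil-2}-2\zeta_{j,\lceil t/w_j\rceil-3}\big)}_{e'_t}.
$$

All second moments are finite, by induction on $t$.

*Extrapolation errors.* Apply Lemma 2 to $y^{(w)}=\sum_{j:w_j=w}y_j$. Since $\sum_w\big(w\sum_{j:w_j=w}p_j\big)^2\le\Lambda^2$, we get

$$
|e|^2\le529\,L^2\gamma^2\Lambda^2|g|^2 .
$$

*Sampling errors.* By Lemma 1, all samples used in line 4 exist. Each is fresh when drawn. We may therefore generate them in advance, together with the indices in line 3, as an independent family. The iterates are functions of this family alone, whatever the availability.

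Order the pairs $(j,n)$ by their completion times $(n+1)w_j$, breaking ties arbitrarily. The iterates $x^{t-1}$ with $t\in I_{j,n}$ are determined by the randomness of earlier pairs. Hence the $\zeta_{j,n}$ are martingale differences in this order, and in particular are orthogonal in $L^2$. Using $m_j\ge w_j/(24\tau_j)$,

$$
\mathbb E\|\zeta_{j,n}\|^2\le\frac1{w_j}\sum_{t\in I_{j,n}}\mathbb E\|y_{j,t}-\bar y_{j,n}\|^2+v_j,
\qquad v_j=\frac{24\sigma^2p_j\tau_j}{Nw_j}.
$$

The first term vanishes for $n\le0$. Orthogonality, (5) and $\sum_jp_j^2w_j^2\le\Lambda^2$ now give

$$
\mathbb E|e'|^2\le13\,L^2\gamma^2\Lambda^2\,\mathbb E|g|^2+13W\sum_jv_j .
$$

*Descent.* Since $L\gamma\Lambda=1/50$, the two bounds imply

$$
\mathbb E|e+e'|^2\le\tfrac12\mathbb E|g|^2+26W\sum_jv_j.\tag{8}
$$

By smoothness,

$$
f(x^t)\le f(x^{t-1})-\frac\gamma2\Big(\|\nabla f(x^{t-1})\|^2+(1-L\gamma)\|g^t\|^2-\|e_t+e_t'\|^2\Big).
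$$

Here $L\gamma\le1/2$, because $\Lambda\ge1$. Summing over $t$ and applying (8) gives

$$
\sum_{t=1}^W\mathbb E\|\nabla f(x^{t-1})\|^2\le\frac{2\Delta}\gamma+26W\sum_jv_j .
$$

Dividing by $W>T/6$ completes the proof. ∎

### A.3 Proof of Corollary 1

The identity

$$
\Lambda(u)^2=\int_0^\infty2s\Big(\sum_{j:u_j>s}p_j\Big)^2ds
$$

shows that $\Lambda$ is monotone and homogeneous, and that $\Lambda(\max\{u,u'\})\le\Lambda(u)+\Lambda(u')$.

We claim that $\Lambda(u)^2\lesssim\sum_jp_j^2u_j^2$ for both $u_j=\tau_j$ and $u_j=(\tau_j/p_j)^{1/3}$. Fix $j\le k$, and let $z=\max\{p_j/p_k,\,p_k/p_j,\,u_j/u_k,\,u_k/u_j\}$. Whichever ratio attains the maximum,

$$
p_jp_k\min\{u_j,u_k\}^2\le z^{-1}\big(p_j^2u_j^2+p_k^2u_k^2\big).
$$

For both choices of $u$, we have $\tau_k/\tau_j\le z^4$. Also $\lceil n_j/K\rceil\le2z\lceil n_k/K\rceil$. Hence $2^{k-j}\le2z^5$, so $z^{-1}\lesssim2^{-(k-j)/5}$. Summing over $j\le k$ proves the claim.

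Now take $u_j=(\tau_j/p_j)^{1/3}$, for which

$$
\sum_jp_j^2u_j^2=\sum_j\frac{p_j\tau_j}{u_j}=E_{\rm var}^{2/3}.
$$

Put $\lambda^2=\sigma^2TE_{\rm var}^{1/3}/(NL\Delta)$. Define $w_j$ by rounding $\max\{12\kappa\tau_j,\lambda u_j\}$ up to a power of two and capping the result at $W$. The assumption on $T$ ensures (3). We obtain

$$
\Lambda(w)\lesssim\kappa E_{\rm stale}+\lambda E_{\rm var}^{1/3},\qquad
\sum_j\frac{p_j\tau_j}{w_j}\le\frac{E_{\rm var}^{2/3}}\lambda+\frac{E_{\rm mean}}W,
$$

where the second bound is needed only for $\sigma>0$. Substitution in Theorem 2 gives (4). ∎

### A.4 Proof of Corollary 2

Split $I_{j,n}$ into intervals of length $2^j$, and keep each client's first gradient in each interval. Form $G_{j,n}$ from the clients' means of these gradients, as in line 4. To initialize, set $G_{j,-2}=G_{j,0}$. Line 5 is unchanged.

Now $G_{j,n}-\bar y_{j,n}$ is the sum of a noise term and a timing error. The noises of distinct retained gradients are orthogonal, so their contribution to $g$ has expected squared norm at most $13W\sum_jv_j$.

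The timing error is the block mean of

$$
\varepsilon_{j,t}=\frac1N\sum_{i\in\text{tier }j}\big(\nabla f_i(x^{t_i-1})-\nabla f_i(x^{t-1})\big),
$$

where $t_i$ is the retained iteration of client $i$ in the interval containing $t$. It vanishes for $t\le0$. Smoothness and Cauchy–Schwarz give $|\varepsilon_j|\le p_j2^jL\gamma|g|$. The timing errors therefore contribute at most $5E_{\rm mean}L\gamma|g|$ in norm.

Thus (8), and with it Theorem 2, holds with $\Lambda+E_{\rm mean}$ in place of $\Lambda$. The block lengths of Appendix A.3 finish the proof. ∎

## B Detailed Proof of the Lower Bounds

### B.1 The Hard Function

Let $\mathcal G$ be a set of tiers, with numbers $b_j\ge p_j/2$ satisfying $\sum_{j\in\mathcal G}b_j^2=1$. In Appendices B.1 and B.2, $j$ ranges over $\mathcal G$. Put $r_j=\lceil b_j/p_j\rceil\le3b_j/p_j$, and fix an integer $M\ge64\sum_jb_j^2r_j$.

Fix a nondecreasing $C^\infty$ function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We use the following smooth functions.

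| Function | Properties |
|---|---|
| $\alpha(a)=h(a-1)$ | $0$ for $a\le1$, and $1$ for $a\ge2$ |
| $\phi(a)=\int_0^ah(4-\lvert v\rvert)\,dv$ | nondecreasing, $\lvert\phi\rvert\le4$, and $\phi(a)=a$ on $[-3,3]$ |
| $\psi(a)=\int_a^0h(-1-v)\,dv$ | nonincreasing, $0$ for $a\ge-1$, and $\psi'=-1$ for $a\le-2$ |
| $\chi(a)=h(a+1)h(2-a)$ | $1$ on $[0,1]$, and $0$ outside $(-1,2)$ |
| $\omega(a)=h(a+1)-h(a)$ | nonnegative, $0$ outside $(-1,1)$, and $\sum_{m\in\mathbb Z}\omega(a-m)=1$ |
| $\Omega(a)=\int_{-\infty}^a\omega$ | values in $[0,1]$ |

Let $\eta=1/(24\sup|\chi'|)\le1$.

The variable $u\in\mathbb R^D$ consists of a position $s$, chain coordinates $z_1,\dots,z_M$, and keys $y_{j,n}$ for $0\le n\le\lfloor(M-1)/r_j\rfloor$. Set $z_0=3$. For $0\le m<M$, define

$$
S_m=\sum_jb_j^2\,\alpha\Big(\frac{y_{j,\lfloor m/r_j\rfloor}}{b_jr_j}\Big).
$$

The hard function is $\Phi=V+Z+\Psi+\sum_jP_j$, where

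$$
\begin{aligned}
V&=\int_0^s(2h(a)-1)\,da-2\sum_{m=1}^Mh(z_m-2)\,\Omega(s-m),\\
Z&=-\sum_{m=0}^{M-1}h(4S_m-1)\Big[\alpha(z_m)\big(4+\phi(z_{m+1})\big)+\alpha(z_{m+1})\big(4+\phi(z_m)\big)\Big],\\
\Psi&=\sum_{m=1}^M\psi(z_m)+\sum_{j,n}b_j^2r_j\,\psi\Big(\frac{y_{j,n}}{b_jr_j}\Big),\\
P_j&=-\eta\,b_j^2r_j\sum_n\chi\Big(\frac s{r_j}-n\Big)\phi\Big(\frac{y_{j,n}}{b_jr_j}\Big).
\end{aligned}
$$

The term $V$ pulls $s$ toward the end of the completed part of the chain. The terms $P_j$ push on the keys at position $s$, and $Z$ extends the chain once enough of those keys are large. The term $\Psi$ rules out very negative coordinates.

Tier $j$ will privately hold

$$
H_j=-\eta\,b_jr_j\sum_n\chi\Big(\frac s{r_j}-n\Big)\phi\Big(\frac{y_{j,n}}{r_j}\Big).
$$

This function is smoother than $P_j$, but their $n$th summands coincide when $y_{j,n}$ is small. All clients will share $\Phi_0=\Phi-\sum_jH_j$.

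Given a set $\mathcal K$ of keys, call position $m\in\{0,\dots,M-1\}$ *open* if

$$
\sum_jb_j^2\,\mathbf 1\{y_{j,\lfloor m/r_j\rfloor}\in\mathcal K\}>\tfrac14 .
$$

Let $m^*$ be the first position that is not open, with $m^*=M$ if all are open. The *exposed* coordinates are $s$, the keys in $\mathcal K$, and $z_1,\dots,z_{m^*}$. A point is *quiet* if every other coordinate has absolute value less than $\delta=\min_jb_j$.

**Lemma 3.** *The construction has the following properties.*

1. *$\Phi(0)=0$ and $\Phi\ge-20M$.*
2. *$\nabla\Phi$ is bounded, $\|\nabla^2\Phi\|\lesssim1$, $\|\nabla H_j\|\lesssim b_j$ and $\|\nabla^2H_j\|\lesssim p_j$.*
3. *Let $\mu=\eta/(4\max\{M,\max_jr_j\})$. If $z_M\le1$, then $\|\nabla\Phi(u)+\mu u\|\ge\eta/4$.*
4. *On the open set of quiet points, $\Phi_0$ depends only on the exposed coordinates.*

*Proof of Lemma 3.*

*Property 1.* Every term vanishes at $0$. Moreover, $V\ge-1-2M$, $Z\ge-16M$ and $\Psi\ge0$. At most three summands of $P_j$ are nonzero at any point, so $P_j\ge-12b_j^2r_j$. The choice of $M$ gives the claim.

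*Property 2.* All first derivatives are bounded by inspection. For the Hessian, differentiate twice along a unit vector $v$, whose components we index by the coordinates, with $v_{z_0}=0$.

The function $\Psi$ is separable with second derivatives $O(1)$. In $V$, at most two of the factors $\Omega(s-m)$ have a nonzero derivative at any point. Hence $|\Psi''|+|V''|\lesssim1$.

For $Z$, put

$$
\ell_m^2=v_{z_m}^2+v_{z_{m+1}}^2+\sum_jr_j^{-2}v_{j,\lfloor m/r_j\rfloor}^2 .
$$

Cauchy–Schwarz and $\sum_jb_j^2=1$ give $|S_m'|\lesssim\ell_m$, and directly $|S_m''|\lesssim\ell_m^2$. The $m$th summand of $Z$ thus has second derivative $O(\ell_m^2)$. Each key of tier $j$ occurs for at most $r_j$ values of $m$, so $\sum_m\ell_m^2\le2$.

Next, $|P_j''|\lesssim r_j^{-1}\big(b_j^2v_s^2+\sum_nv_{j,n}^2\big)$, and these bounds sum to $O(1)$ over $j$. Finally, at most three summands of $H_j$ have nonzero derivatives at any point. This gives $\|\nabla H_j\|\lesssim b_j$ and $\|\nabla^2H_j\|\lesssim b_j/r_j\le p_j$.

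*Property 3.* We use three facts:

- Every summand of $\Phi$ is nonincreasing in every chain coordinate and every key.
- For each $a\le3$, either $\phi'(a)=1$ or $\psi'(a)=-1$.
- By the choice of $\eta$, we have $|\partial_s\sum_jP_j|\le1/2$.

If $s\le0$, then $\partial_sV=-1$. If $s\ge M$, then $\partial_sV=1$, because $z_M\le1$. In both cases $|\partial_s\Phi+\mu s|\ge1/2$.

Otherwise $s\in[m,m+1]$ for some $0\le m<M$, and

$$
\partial_sV=1-2\big[h(z_m-2)\,\omega(s-m)+h(z_{m+1}-2)\,\omega(s-m-1)\big].
$$

If $z_m$ and $z_{m+1}$ are both at most $2$ or both at least $3$, then $|\partial_sV|=1$. Consequently $|\partial_s\Phi+\mu s|\ge1/2-\mu M\ge1/4$.

In the remaining case, the larger of the two exceeds $2$, and the smaller, say $z_c$, is below $3$. In particular $c\ne0$. There are two possibilities.

- If $S_m\ge1/2$, then $\partial_{z_c}\Phi\le-\phi'(z_c)+\psi'(z_c)\le-1$. Hence $\partial_{z_c}\Phi+\mu z_c\le-1/2$.
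- If $S_m<1/2$, consider the tiers whose key at position $m$ is below $2b_jr_j$. Their weights $b_j^2$ sum to more than $1/2$. For each such key $y_{j,n}$ we have $s/r_j-n\in[0,1]$, so
$$\partial_{y_{j,n}}\Phi+\mu y_{j,n}\le-\eta b_j+2\mu b_jr_j\le-\eta b_j/2 .$$
These coordinates alone give norm at least $\eta/(2\sqrt2)$.

*Property 4.* At a quiet point, an unexposed key contributes nothing to $S_m$ or $\Psi$, and its summands in $P_j$ and $H_j$ cancel. An unexposed chain coordinate contributes nothing to $V$ or $\Psi$. In $Z$, the summand $m=m^*$, if present, vanishes because $S_{m^*}\le1/4$. The summands with $m>m^*$ vanish because both factors $\alpha$ are zero. The other summands involve only exposed chain coordinates. ∎

### B.2 Hiding the Coordinates

**Lemma 4.** *There is a universal constant $c_1\ge1$ with the following property. Let $\epsilon>0$. For each $j\in\mathcal G$, suppose that a randomized algorithm makes at most $Q_j$ queries to tier $j$, and that $q_j\in(0,1]$ and $k_j$ satisfy*

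$$
c_1\epsilon^2b_j^2(1-q_j)\le q_jp_j^2\sigma^2,\qquad k_j\ge\max\{1,q_jQ_j\}.
$$

*When $q_j=1$, it suffices that $Q_j$ bounds the number of distinct query points. Suppose also that the total number of queries is bounded and that*

$$
c_1\epsilon^2\sum_j\frac{b_j^3k_j}{p_j}\le L\Delta .
$$

*Then, in sufficiently large dimension, some instance satisfying Assumptions 1 and 2 has $\mathbb E\|\nabla f(\hat x)\|^2\gtrsim\epsilon^2$. Its gradients are exact if all $q_j=1$.*

*Proof of Lemma 4.*

*The instance.* Take $M=\lceil64\sum_jb_j^2r_jk_j\rceil\le195\sum_jb_j^3k_j/p_j$. Let $U\in\mathbb R^{d\times D}$ be a uniformly random matrix with orthonormal columns.

For a radius $R_0$, put $\rho(x)=h(2-\|x\|/R_0)\,x$. This map is smooth and equals the identity on the ball of radius $R_0$. It satisfies $\|\rho\|\le2R_0$, and its first and second derivatives have norms $O(1)$ and $O(1/R_0)$.

A client of tier $j\in\mathcal G$ has the sample loss

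$$
\Phi_0(U^\top\rho(x))+\frac\mu2\|x\|^2+\frac{\xi}{q_jp_j}H_j(U^\top\rho(x)),\qquad\xi\sim\operatorname{Bernoulli}(q_j).
$$

The other clients have only the first two terms. The global objective is

$$
\tilde f(x)=\Phi(U^\top\rho(x))+\frac\mu2\|x\|^2 .
$$

Choose $R_0$ sufficiently large. By Lemma 3(2), every local objective is then $c_2$-smooth for a universal $c_2$, and the gradient variance in tier $j$ is $O\big(b_j^2(1-q_j)/(q_jp_j^2)\big)$.

Since $\nabla\Phi$ is bounded, a large $R_0$ also ensures $\|\nabla\tilde f(x)\|\ge1$ for $\|x\|>R_0$. For $\|x\|\le R_0$, we have $U^\top\nabla\tilde f(x)=\nabla\Phi(u)+\mu u$ with $u=U^\top x$. By Lemma 3(3), it follows that $\|\nabla\tilde f(x)\|\ge\eta/4$ whenever the $z_M$-coordinate of $U^\top\rho(x)$ is at most $1$.

Rescale every loss by $\varphi(x)\mapsto\frac{c_2\epsilon^2}L\varphi\big(\frac{Lx}{c_2\epsilon}\big)$. This multiplies gradients by $\epsilon$, gives smoothness $L$, and leaves an initial gap of at most $20c_2M\epsilon^2/L$. For large enough $c_1$, Assumptions 1 and 2 hold. We continue in the unscaled variables.

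*An auxiliary run.* Start with $\mathcal K=\emptyset$. When a query $x$ to tier $j$ has $\xi=1$, let $s$ be the position coordinate of $U^\top\rho(x)$. Add to $\mathcal K$ the at most four keys $y_{j,n}$ with $s/r_j-n\in[-1,2]$. Answer every query, after this update, using the loss in which the unexposed columns of $U$ are replaced by zero.

In this run, the next columns to be exposed are determined by the algorithm's randomness, the coins and the columns already exposed. Given these, each unexposed column is uniform on the unit sphere of a subspace of dimension at least $d-D$. By Chebyshev's inequality, for the next query or the output $x$,

$$
\Pr\big(U^\top\rho(x)\text{ is not quiet}\big)\le\frac{4DR_0^2}{\delta^2(d-D)} .
$$

Take $d$ so large that, with probability at least $3/4$, all queries and the output are quiet when they are made.

On this event, Lemma 3(4) applies at every query. If $\xi=1$, then near the query point $H_j$ involves only $s$ and the keys just exposed. Every auxiliary answer therefore equals the true answer. By induction, the auxiliary and true runs coincide.

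*Counting.* Let $Y_j$ count the queries to tier $j$ with $\xi=1$ in the auxiliary run, counting repeated points once when $q_j=1$. Then $\mathbb EY_j\le k_j$. A key of tier $j$ serves at most $r_j$ positions. If all $M$ positions are open at the end, then

$$
\frac M4<4\sum_jb_j^2r_jY_j .
$$

The right side has expectation at most $M/16$. By Markov's inequality, all positions are open with probability at most $1/4$.

Thus, with probability at least $1/2$, the runs coincide, $z_M$ is unexposed and the output is quiet. After rescaling, $\mathbb E\|\nabla f(\hat x)\|^2\ge\eta^2\epsilon^2/32$ on average over $U$. The same bound therefore holds for some fixed $U$. ∎

### B.3 Proof of Theorem 3

Tier $j$ is available in at most $2T/2^j$ iterations, and contributes at most $\min\{n_j,K\}$ gradients in each. Since $\min\{n_j,K\}\lceil n_j/K\rceil\le2n_j$, it receives at most

$$
Q_j=4n_jT/\tau_j\tag{9}
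$$

queries. In part (a), we may assume $\sigma>0$.

*The second term of (a).* For $i$ in tier $j$, take

$$
f_i(x)=\frac L2\|x\|^2-\theta\epsilon\frac{\tau_j}{E_{\rm mean}}x_1,
\qquad
\epsilon^2=\min\Big\{2L\Delta,\frac{\sigma^2E_{\rm mean}}{16NT}\Big\},
$$

where $\theta$ is a uniform random sign. Add $\mathcal N(0,\sigma^2)$ noise to the first gradient coordinate. The initial gap is $\epsilon^2/(2L)\le\Delta$.

By the chain rule, the Kullback–Leibler divergence between the transcripts for the two signs is at most

$$
\sum_jQ_j\frac{2\epsilon^2\tau_j^2}{\sigma^2E_{\rm mean}^2}=\frac{8NT\epsilon^2}{\sigma^2E_{\rm mean}}\le\frac12 .
$$

Pinsker's inequality gives $\Pr(\theta\hat x_1\le0)\ge1/4$. On that event, $\|\nabla f(\hat x)\|\ge\epsilon$. The worst-case error is therefore at least a constant times

$$
\min\{L\Delta,\ \sigma^2E_{\rm mean}/(NT)\}.\tag{10}
$$

*The first term of (a).* Put $\epsilon^2=c_3\sqrt{L\Delta\sigma^2E_{\rm var}/(NT)}$ for a small universal $c_3$. If $\epsilon^2\le4\sigma^2E_{\rm mean}/(NT)$, then (10) already proves (a).

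Otherwise, let $\beta_j=(p_j^2\tau_j/E_{\rm var})^{1/3}$, so that $\sum_j\beta_j^2=1$, and set

$$
\mathcal G=\Big\{j:\ \beta_j\ge\frac{p_j}2,\quad\epsilon^2\beta_j^2\ge\frac{\sigma^2p_j\tau_j}{NT}\Big\}.
$$

Each condition excludes tiers of total weight $\sum\beta_j^2$ at most $1/4$. Normalizing $\beta$ on $\mathcal G$ thus gives $b_j\in[\beta_j,\sqrt2\beta_j]$. Take

$$
q_j=\min\Big\{1,\frac{c_1\epsilon^2b_j^2}{p_j^2\sigma^2}\Big\},\qquad
k_j=\frac{4c_1\epsilon^2b_j^2NT}{p_j\tau_j\sigma^2}.
$$

By (9) and the definition of $\mathcal G$, we have $k_j\ge\max\{1,q_jQ_j\}$. Moreover,

$$
\epsilon^2\sum_{j\in\mathcal G}\frac{b_j^3k_j}{p_j}
\lesssim\frac{\epsilon^4NT}{\sigma^2}\sum_j\frac{\beta_j^5}{p_j^2\tau_j}
=\frac{\epsilon^4NT}{\sigma^2E_{\rm var}}=c_3^2L\Delta .
$$

For small $c_3$, Lemma 4 gives error $\gtrsim\epsilon^2$. Together with (10), this proves (a).

*Part (b).* Here $\tau_j=2^j$, and a tiered algorithm sends at most $k_j=2T/\tau_j\ge1$ distinct points to tier $j$. Let $\beta_j=p_j\tau_j/E_{\rm stale}$ and $\mathcal G=\{j:\beta_j\ge p_j/2\}$. Normalize $\beta$ on $\mathcal G$ as before, and take $q_j=1$. Then

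$$
\sum_{j\in\mathcal G}\frac{b_j^3k_j}{p_j}\lesssim T\sum_j\frac{\beta_j^3}{p_j\tau_j}=\frac T{E_{\rm stale}} .
$$

Lemma 4 applies with $\epsilon^2$ equal to a small constant times $L\Delta E_{\rm stale}/T$, which proves (b). ∎
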